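\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\LL{\mathcal{L}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gph}{gph}

\title{Turnpike Theorems in Nonconvex Dynamic Programming for Nonstationary Stochastic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the turnpike property in dynamic programming (DP) requires neither convexity nor stationarity. Take any discrete-time model in which two programs can be joined at bounded cost, and add independent, identically distributed shocks, however small, to its costs. We prove that the largest long-run distance between nearly optimal programs, over all such models, equals the largest expected diameter of the solution set of a one-period problem with the same shock. Thus all the models have a turnpike if and only if the shocks break ties in static problems. For shocks to the price of one good, this means that their distribution is nonatomic. The action spaces are arbitrary sets and no continuity of the model is assumed. The result therefore applies to stochastic DP with an arbitrary filtration and Banach commodity spaces, where it gives a turnpike in distribution. It also yields strict differentiability of the average value function, uniformly in the horizon, and a unique optimal stationary program in stationary models.
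\end{abstract}

\section{Introduction}

The purpose of this paper is to develop turnpike theory for dynamic programming (DP) models that are neither convex nor stationary. A model has the {\em turnpike property} if its nearly optimal programs, wherever they start, stay close to one path at almost all dates. Our starting point is the work of Mordukhovich and Sagara \cite{ms}, who treat nonconvex stochastic DP with an arbitrary filtration as deterministic DP in spaces of random variables. They leave the turnpike property aside, noting that the literature on optimal growth regards convexity and stationarity as indispensable for it. We show that an arbitrarily small random perturbation of the costs replaces both conditions, and we determine exactly which perturbations do so.

The classical theory \cite{ra,ga,mc} and its stochastic counterpart \cite{bm,ae} rest on two hypotheses. Reachability bounds the total loss of an optimal program. Strict convexity makes every period spent away from the turnpike contribute to that loss. Without convexity the conclusion can fail \cite{dn}, and the known positive results are of three kinds. Some use the order structure of aggregative models \cite{jo,kr}, or assume a value loss inequality under the name of strict dissipativity \cite{gm}. Others are generic in the sense of Baire category \cite{ma,za}, which gives no information about a perturbation drawn from a prescribed distribution. Results of the third kind concern random perturbations of special stationary models: finite state spaces \cite{mai}, and mechanical Lagrangians on a torus \cite{ekms,ik,kz,ikz}. For the latter, Iturriaga, Khanin and Zhang \cite{ikz} obtain exponential convergence from the hyperbolicity of a smooth Euler--Lagrange map. These methods use compactness or smoothness, and the deterministic reduction of stochastic DP has neither.

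We keep a weak form of reachability and drop the other hypotheses. Let the shock at date $t$ be a random continuous function $\xi_t$ of an outcome $\pi_t(x)$ of the program $x$, with outcomes in a compact metric space $K$. Define
$$
\kappa:=\sup_h\,\E\,\diam\mathop{\rm argmin}_{z\in K}\big\{h(z)+\xi_1(z)\big\},
$$
where $h$ ranges over the proper lower semicontinuous functions. Our main result, Theorem~\ref{main}, says that the outcomes of nearly optimal programs are on average at most $\kappa+\ve$ apart on {\em every} sufficiently large set of dates. The required number of dates depends on the model only through its reachability constant, and $\kappa$ cannot be lowered. Hence dynamics creates no indeterminacy beyond that of a one-period problem. When $\kappa=0$ we recover the standard conclusions of the convex theory: a bound on the number of exceptional dates as in \cite{ra}, convergence of good programs as in \cite{ga}, a value loss inequality, and a neighborhood theorem under discounting. Convergence holds in probability and, for time averages, almost surely. We do not obtain exponential rates.

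The proof borrows two ideas. Averaging the optimal value over the shocks outside a block goes back to the work of Aizenman and Wehr \cite{aw} on disordered spin systems. Selecting a scale at which a martingale barely moves is the usual energy increment argument. The method of \cite{aw} controls signed averages of the difference between two optimal configurations. Dario, Harel and Peled \cite{dhp} made it quantitative without translation invariance, and conjectured for planar systems that absolute values may be placed inside the average \cite[Conjecture~2.1]{dhp}. A turnpike theorem is a one-dimensional, zero-temperature statement of this stronger type. Our new step is to show that a nearly optimal program nearly solves, at most dates, a one-period problem whose data are independent of the current shock. We claim nothing about the planar conjecture.\vspace*{0.05in}

Section~2 contains what we need about one-period problems. In Section~3 we prove the main theorem for deterministic DP in arbitrary action spaces and derive its consequences. Section~4 treats the nonstationary stochastic model, including discounting and shocks announced only finitely many periods ahead. Section~5 discusses the limits of the results.

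\section{Preliminaries on One-Period Problems}

The first subsection introduces the constant $\kappa$ and computes it for price shocks. The second shows that $\kappa$ also controls approximate supergradients.

\subsection{The Index of Indeterminacy}

Throughout, $(K,d)$ is a compact metric space of diameter at most one, and $\mathcal C(K)$ is the space of continuous real functions on $K$ with the supremum norm. We fix a Borel probability measure $\nu$ on $\mathcal C(K)$, with support $Z$, such that
$$
\tau^2:=\iint\|\zeta-\eta\|^2\,\nu(d\zeta)\,\nu(d\eta)<\infty.
$$
For a proper lower semicontinuous (l.s.c.) function $h\colon K\to(-\infty,\infty]$, let $G_h(\zeta)$ be the set of minimizers of $h+\zeta$. The multifunction $G_h$ has nonempty compact values and closed graph, so $\diam G_h$ is upper semicontinuous.

\begin{dfn}[\bf index of indeterminacy]
The {\sc index} of $\nu$ is
$$
\kappa(\nu):=\sup_h\int\diam G_h(\zeta)\,\nu(d\zeta),
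$$
where the supremum is taken over all proper l.s.c.\ functions $h$ on $K$.
\end{dfn}

Thus $\kappa(\nu)=0$ if and only if, for every $h$, the function $h+\zeta$ has a unique minimizer almost surely. A {\em d.c.\ hypersurface} in $\R^n$ is a set of the form $\{(\theta',\theta_n)\mid\theta_n=a(\theta')-b(\theta')\}$ in some linear coordinates, where $a,b$ are Lipschitz convex functions on $\R^{n-1}$. By a theorem of Zaj\'{\i}\v{c}ek \cite{zaj}, the nondifferentiability set of a finite convex function on $\R^n$ is covered by countably many d.c.\ hypersurfaces.

\begin{prop}[\bf the index of price shocks]\label{price}
The following hold:

{\bf(i)} Let $K=[0,1]$ and $\zeta(z)=\theta z$ with a random number $\theta$. Then $\kappa(\nu)$ is the mass of the largest atom of $\theta$, and is zero if there is none.

{\bf(ii)} Let $K\subset\R^n$ be the closed ball of radius $1/2$ about the origin, and let $\zeta(z)=\langle\theta,z\rangle$. Then $\kappa(\nu)=0$ if and only if the law of $\theta$ vanishes on every d.c.\ hypersurface.

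{\bf(iii)} Let $K=\prod_{i\ge1}[-1,1]$ with $d(z,z')=\sum_i2^{-i-1}|z_i-z_i'|$, and let $\zeta(z)=\sum_i2^{-i}\theta_iz_i$, where the $\theta_i$ are independent, uniformly bounded and nonatomic. Then $\kappa(\nu)=0$.
\end{prop}
\begin{proof}
In (i) and (ii) the function $g(\theta):=\min_z\{h(z)+\langle\theta,z\rangle\}$ is concave, and every minimizer is a supergradient of $g$ at $\theta$. In (i) the diameter of the solution set is therefore at most the jump of $g'$ at $\theta$, and these jumps sum to at most one. This gives the upper bound. It is attained by $h(z)=-az$, where $a$ is the location of the largest atom.

The ``if'' part of (ii) follows from Zaj\'{\i}\v{c}ek's theorem. Conversely, given a d.c.\ hypersurface, put $\psi(\theta):=c\max\{\theta_n+b(\theta'),a(\theta')\}$, with $c>0$ so small that $\psi$ is $\frac12$-Lipschitz. This convex function is nondifferentiable at each point of the hypersurface. For $h(z):=\psi^*(-z)$, where $\psi^*$ is the convex conjugate, the solution set is $-\partial\psi(\theta)$. Hence $\kappa(\nu)>0$ if the hypersurface has positive probability.

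In (iii), fix $h$, an index $i$, and all $\theta_j$ with $j\ne i$. The minimal value is concave in $\theta_i$ and has the supergradient $2^{-i}z_i$ for each minimizer $z$. So all minimizers have the same $i$th coordinate, except for countably many values of $\theta_i$. Fubini's theorem completes the proof.
\end{proof}

\subsection{Approximate Supergradients}

Let $\LL$ be the set of $1$-Lipschitz functions $\phi\colon Z\to\R$ with the topology of pointwise convergence, which is metrizable since $Z$ is separable. For $\phi\in\LL$, $\eta\in Z$ and $z\in K$ define
\begin{equation}\label{rho}
\rho(\phi,\eta,z):=\int\big[\phi(\zeta)-\phi(\eta)-\zeta(z)+\eta(z)\big]^+\,\nu(d\zeta).
\end{equation}
This number measures how far evaluation at $z$ is from being a supergradient of $\phi$ at $\eta$. The integrand is at most $2\|\zeta-\eta\|$, so $\rho$ is jointly continuous by dominated convergence. With $\diam\emptyset:=0$, put
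$$
w_\delta(\phi,\eta):=\diam\{z\in K\mid\rho(\phi,\eta,z)\le\delta\},\qquad\delta\ge0.
$$
Since $K$ is compact, $w$ is upper semicontinuous in $(\delta,\phi,\eta)$. Since $\diam K\le1$, for $\delta>0$ we have
\begin{equation}\label{split}
d(z,z')\le w_\delta(\phi,\eta)+\frac{\rho(\phi,\eta,z)+\rho(\phi,\eta,z')}{\delta}\quad\text{for all }z,z'\in K.
\end{equation}

\begin{prop}[\bf uniform bound on approximate supergradients]\label{static}
For every $\ve>0$ there is $\delta>0$ such that
$$
\int w_\delta(\phi,\eta)\,\nu(d\eta)\le\kappa(\nu)+\ve\quad\text{for every }\phi\in\LL.
$$
\end{prop}
\begin{proof}
Suppose that the inequality fails for some $\phi_n\in\LL$ and $\delta_n\downarrow0$. Adding constants and passing to a subsequence, we may assume that $\phi_n\to\phi\in\LL$. Upper semicontinuity and Fatou's lemma give
\begin{equation}\label{contra}
\int w_0(\phi,\eta)\,\nu(d\eta)\ge\kappa(\nu)+\ve.
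\end{equation}
Define the l.s.c.\ function $h(z):=\sup_{\zeta\in Z}\{\phi(\zeta)-\zeta(z)\}$. Then $h+\eta\ge\phi(\eta)$ on $K$ for every $\eta\in Z$. If $\rho(\phi,\eta,z)=0$, the continuous integrand in \eqref{rho} vanishes on the whole support $Z$, which means that $h(z)+\eta(z)=\phi(\eta)$. Hence $h$ is proper and $z\in G_h(\eta)$. It follows that $w_0(\phi,\cdot)\le\diam G_h$ on $Z$, contradicting \eqref{contra}.
\end{proof}

\section{Dynamic Programming in Arbitrary Action Spaces}

We first describe the model and its single structural assumption. We then compare it with one-period problems, and finally derive the turnpike theorem and its corollaries.

\subsection{Description of the Deterministic DP Model}

Let $X_0,X_1,\dots$ be sets, and let $\Gamma_t\colon X_{t-1}\rightrightarrows X_t$ be multifunctions. A {\em program} is a sequence $x=(x_0,x_1,\dots)$ with $x_t\in\Gamma_t(x_{t-1})$ for each $t\ge1$; its initial state is free. The set $\A$ of programs is assumed nonempty. At each date there are a {\em cost function} $u_t\colon\gph\Gamma_t\to\R$, bounded from below, and an {\em outcome mapping} $\pi_t\colon\gph\Gamma_t\to K$. We write $u_t(x)$ and $\pi_t(x)$ for their values at $(x_{t-1},x_t)$. In a growth model the outcome may be the vector of capital stocks.

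Let the shocks $\xi_1,\xi_2,\dots$ be independent with law $\nu$. In this section they are known to the decision-maker. For a finite interval $I$ of dates, define the {\em cost}, the {\em value function}, and the {\em loss} by
$$
J_I(x):=\sum_{t\in I}\big[u_t(x)+\xi_t(\pi_t(x))\big],\qquad v_I:=\inf_{x\in\A}J_I(x),\qquad\Delta_I(x):=J_I(x)-v_I.
$$
The value $v_I=v_I(\xi)$ is finite, depends only on $(\xi_t)_{t\in I}$, and is $1$-Lipschitz in each shock.

\begin{assmp}\label{link}
There is $C\ge0$ such that $v_{I\cup I'}\le v_I+v_{I'}+C$ for all disjoint adjacent intervals $I,I'$ and all values of the shocks in $Z$.
\end{assmp}

This follows from classical reachability. Suppose that $|u_t|+\|\zeta\|\le M$ for all $t$ and $\zeta\in Z$. Suppose also that for any $x,y\in\A$ and $s\ge0$ some program equals $x$ up to date $s$ and equals $y$ from date $s+m$ on. Then Assumption~\ref{link} holds with $C=2mM$. Moreover, a program minimizing $J_{[1,T]}$ among those with the same $x_0$ and $x_T$ has loss at most $2C$. This is trivial for $T\le m$; otherwise switch to a nearly optimal program at date $0$ and back at date $T-m$.

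If $I$ is partitioned into intervals $I_1,\dots,I_n$, Assumption~\ref{link} gives
\begin{equation}\label{add}
0\le v_I-\sum_{j=1}^nv_{I_j}\le(n-1)C,\qquad\sum_{j=1}^n\Delta_{I_j}(x)\le\Delta_I(x)+(n-1)C.
\end{equation}
In particular, $\Delta_{I'}\le\Delta_I+2C$ whenever $I'\subset I$.

A {\em random program} is an $\A$-valued mapping $x$ on a probability space carrying the shocks, such that all $u_t(x)$ and $\pi_t(x)$ are measurable. The open sets $\{\xi\mid\Delta_I(x)<1\}$, $x\in\A$, cover the separable metric space $Z^I$, so countably many of them do. Hence there is a random program $x^I$, taking countably many values and depending only on $(\xi_t)_{t\in I}$, with
\begin{equation}\label{select}
\Delta_I(x^I)<1.
\end{equation}

\subsection{Comparison with One-Period Problems}

For $\ve>0$ and a nonempty subset $S$ of an interval $I$, put
$$
W_\ve(I,S):=\sup_{x,y\in\A}\Big\{\frac1{|S|}\sum_{t\in S}d\big(\pi_t(x),\pi_t(y)\big)-\ve\Delta_I(x)-\ve\Delta_I(y)\Big\}.
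$$
This is a continuous function of $(\xi_t)_{t\in I}$ with values in $[0,1]$. Note that the programs are chosen after all the shocks have been observed.

\begin{thm}[\bf dynamic indeterminacy equals static indeterminacy]\label{main}
For every $\ve>0$ there is a number $N(\ve)$, depending only on $\ve$, $C$, $K$ and $\nu$, such that in every model satisfying Assumption~{\rm\ref{link}} we have
$$
\E\,W_\ve(I,S)\le\kappa(\nu)+\ve\quad\text{whenever }S\subset I\text{ and }|S|\ge N(\ve).
$$
The constant $\kappa(\nu)$ cannot be replaced by a smaller one, even for $C=0$.
\end{thm}

An exactly optimal program gives a supergradient of $v_I$ in each shock separately. A program with positive loss does not, because a single shock may be too small to reveal that loss. The next proposition changes $b$ distant shocks at once, so that the loss is shared among $b$ dates.

\begin{prop}[\bf approximate one-period optimality]\label{key}
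Let Assumption~{\rm\ref{link}} hold, let $b\ge2$ and $L\ge1$ be integers, and let $S\subset I$ have $b^L$ elements. Fix the shocks outside $S$ at any values in $Z$. Then there are random elements $\phi_t$ of $\LL$, $t\in S$, and a random variable $R\ge0$ such that $\phi_t$ is independent of $\xi_t$, $\E R\le2^b\tau/\sqrt L$, and
\begin{equation}\label{keyineq}
\frac1{|S|}\sum_{t\in S}\rho\big(\phi_t,\xi_t,\pi_t(x)\big)\le\frac{\Delta_I(x)+4C}{b}+R\quad\text{for all }x\in\A.
\end{equation}
\end{prop}
\begin{proof}
Write $\xi=(\xi_t)_{t\in S}$ and $v(\xi)=v_I$. Let $\xi'$ be an independent copy of $\xi$. For $H\subset S$, let $\xi^H$ be obtained from $\xi$ by replacing $\xi_t$ with $\xi_t'$ for $t\in H$. A {\em block} is a set $Q$ of consecutive elements of $S$. Denote by $v^Q(\xi)$ the integral of $v$ over the shocks in $S\setminus Q$.

{\em Step 1: averaging changes increments by at most $4C$.} Let $I_Q$ be the smallest interval containing a block $Q$, so that $I_Q\cap S=Q$. Apply \eqref{add} to the partition of $I$ into $I_Q$ and at most two other intervals. We obtain
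$$
v(\xi)=v_{I_Q}(\xi)+a(\xi)+r(\xi),\qquad0\le r\le2C,
$$
where $v_{I_Q}$ depends only on the coordinates in $Q$ and $a$ only on those in $S\setminus Q$. Consequently $v^Q$ is the sum of $v_{I_Q}$, a constant, and a function with values in $[0,2C]$. For $H\subset Q$ and any $x\in\A$ this yields
\begin{equation}\label{step1}
\begin{aligned}
v^Q(\xi^H)-v^Q(\xi)&\le v(\xi^H)-v(\xi)+4C\\
&\le\sum_{t\in H}(\xi_t'-\xi_t)(\pi_t(x))+\Delta_I(x)+4C.
\end{aligned}
\end{equation}
The second inequality uses $x$ as a competitor for the shocks $\xi^H$. The loss $\Delta_I(x)$ is always evaluated at $\xi$.

{\em Step 2: choice of a scale.} For $l=0,\dots,L$, cut $S$ into consecutive blocks of size $b^l$, and let $Q_l(t)$ be the one containing $t$. Put
$$
D_t^l=D_t^l(\xi,\xi'_t):=v^{Q_l(t)}(\xi^{\{t\}})-v^{Q_l(t)}(\xi).
$$
This is the conditional expectation of $v(\xi^{\{t\}})-v(\xi)$ given $\xi_t'$ and $(\xi_s)_{s\in Q_l(t)}$. It is therefore a martingale in $l$, and $|D_t^l|\le\|\xi_t'-\xi_t\|$. Orthogonality of its increments gives $\sum_{l<L}\E|D_t^{l+1}-D_t^l|^2\le\tau^2$. Averaging over $t$ and using the Cauchy--Schwarz inequality, we find $l<L$ for which
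\begin{equation}\label{step2}
\frac1{|S|}\sum_{t\in S}e_t\le\frac{\tau}{\sqrt L},\qquad e_t:=\E|D_t^{l+1}-D_t^l|.
\end{equation}
Fix this $l$. Let $\phi_t(\zeta)$ be the value of $v^{Q_l(t)}$ when $\xi_t$ is replaced by $\zeta$. Then $\phi_t\in\LL$ is a continuous function of $(\xi_s)_{s\ne t}$, and $D_t^l=\phi_t(\xi_t')-\phi_t(\xi_t)$.

{\em Step 3: distant changes are almost additive.} Partition each block $Q$ of size $b^{l+1}$ into sets $A$ containing exactly one date from each of its $b$ sub-blocks of size $b^l$. For such a set $A$ and for $H\subset A$ define
$$
R_H:=\Big|v^Q(\xi^H)-v^Q(\xi)-\sum_{t\in H}D_t^l(\xi,\xi_t')\Big|.
$$
With $H_t:=\{s\in H\mid s<t\}$, changing the shocks one at a time gives
$$
v^Q(\xi^H)-v^Q(\xi)=\sum_{t\in H}D_t^{l+1}(\xi^{H_t},\xi_t').
$$
Since $H_t$ does not meet $Q_l(t)$, we have $D_t^l(\xi,\xi_t')=D_t^l(\xi^{H_t},\xi_t')$. Moreover, $(\xi^{H_t},\xi_t')$ has the same law as $(\xi,\xi_t')$. Hence
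\begin{equation}\label{step3}
\E R_H\le\sum_{t\in A}e_t.
\end{equation}

{\em Step 4: conclusion.} Given $\xi$, $\xi'$ and $x$, apply \eqref{step1} to the set $H$ of those $t\in A$ for which $D_t^l>(\xi_t'-\xi_t)(\pi_t(x))$. This gives
$$
\sum_{t\in A}\big[D_t^l-(\xi_t'-\xi_t)(\pi_t(x))\big]^+\le\Delta_I(x)+4C+\sum_{H\subset A}R_H.
$$
Integrate over $\xi'$ with $\xi$ and $x$ fixed. By \eqref{rho}, the left-hand side becomes $\sum_{t\in A}\rho(\phi_t,\xi_t,\pi_t(x))$. Summing over the $|S|/b$ sets $A$ gives \eqref{keyineq} with
$$
R:=\frac1{|S|}\sum_A\sum_{H\subset A}\int R_H\,\nu^{\otimes S}(d\xi').
$$
This variable does not depend on $x$, and $\E R\le2^b\tau/\sqrt L$ by \eqref{step2} and \eqref{step3}.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{main}}]
We may assume $\ve<1$. Take $\delta$ from Proposition~\ref{static} with $\ve/4$ in place of $\ve$. Choose first $b$ and then $L$ so large that
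$$
\frac1{b\delta}\le\ve,\qquad\frac{8C}{b\delta}\le\frac\ve4,\qquad\frac{2^{b+1}\tau}{\delta\sqrt L}\le\frac\ve4.
$$
Suppose first that $|S|=b^L$, and fix the shocks outside $S$. By \eqref{split} and \eqref{keyineq},
$$
W_\ve(I,S)\le\frac1{|S|}\sum_{t\in S}w_\delta(\phi_t,\xi_t)+\frac{8C}{b\delta}+\frac{2R}{\delta}.
$$
Since $\phi_t$ is independent of $\xi_t$, Proposition~\ref{static} gives $\E w_\delta(\phi_t,\xi_t)\le\kappa(\nu)+\ve/4$. So the integral of $W_\ve(I,S)$ over the shocks in $S$ is at most $\kappa(\nu)+3\ve/4$, whatever the other shocks are. The same bound follows for its full expectation.

Now let $|S|\ge N(\ve):=\lceil4b^L/\ve\rceil$. Split $S$ into sets $S_1,\dots,S_q$ of size $b^L$ and a smaller remainder. Then
$$
W_\ve(I,S)\le\frac1q\sum_{j=1}^qW_\ve(I,S_j)+\frac\ve4,
$$
which proves the asserted inequality.

For sharpness take a proper l.s.c.\ function $h$ and the model
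\begin{equation}\label{staticmodel}
X_t=\Gamma_t(\cdot)=\{h<\infty\},\qquad u_t(x)=h(x_t),\qquad\pi_t(x)=x_t.
\end{equation}
It satisfies Assumption~\ref{link} with $C=0$. Every program with $x_t\in G_h(\xi_t)$ for all $t$ has zero loss. Thus $\E W_\ve(I,S)\ge\int\diam G_h\,d\nu$ for all $\ve$, $I$ and $S$.
\end{proof}

\subsection{The Turnpike Theorem and Its Consequences}

Adapting the terminology of Gale \cite{ga}, we call a random program $x$ {\em good} if the sequence $\Delta_{[1,T]}(x)$, $T\ge1$, is bounded in probability.

\begin{thm}[\bf characterization of the turnpike property]\label{turn}
Let $\kappa(\nu)=0$. In every model satisfying Assumption~{\rm\ref{link}} there is a sequence $z_t\in K$, depending measurably on the shocks, with the following properties:

{\bf(i)} For all $\ve,B>0$ there is $N$, depending only on $\ve,B,C,K,\nu$, such that any random program with $\E\Delta_I(x)\le B$ satisfies $\E\,d(\pi_t(x),z_t)\le\ve$ at all but at most $N$ dates $t\in I$.

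{\bf(ii)} For every good random program, $d(\pi_t(x),z_t)\to0$ in probability.

{\bf(iii)} For every $\ve>0$ there is $\gamma>0$ such that, almost surely, for all large $T$ we have the value loss inequality
\begin{equation}\label{loss}
\Delta_{[1,T]}(x)\ge\gamma\Big(\sum_{t=1}^Td(\pi_t(x),z_t)-\ve T\Big)\quad\text{for all }x\in\A.
\end{equation}
In particular, almost surely, every program with $\Delta_{[1,T]}(x)=o(T)$ satisfies $T^{-1}\sum_{t\le T}d(\pi_t(x),z_t)\to0$.

Conversely, if $\kappa(\nu)>0$, there is a model with $C=0$ in which each of these properties fails for every choice of $(z_t)$.
\end{thm}
\begin{proof}
The outcome sequences of the programs $x^{[1,T]}$ from \eqref{select} lie in the compact metrizable space $\prod_{t\ge1}K$. Their cluster points as $T\to\infty$ form a measurable multifunction with nonempty compact values. Let $(z_t)$ be a measurable selection of it. Since $\Delta_I(x^{[1,T]})\le1+2C$ whenever $I\subset[1,T]$, for all $\alpha>0$, $S\subset I$ and $x\in\A$ we have
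\begin{equation}\label{withz}
\frac1{|S|}\sum_{t\in S}d(\pi_t(x),z_t)\le W_\alpha(I,S)+\alpha\big(\Delta_I(x)+1+2C\big).
\end{equation}

For (i), take $\alpha:=\ve/(B+2+2C)$ and $N:=N(\alpha)$. If the set $S$ of exceptional dates had at least $N$ elements, the left-hand side of \eqref{withz} would have expectation greater than $\ve$. By Theorem~\ref{main}, the right-hand side would have expectation at most $\ve$, a contradiction.

For (ii), note that the last term in \eqref{withz} may be truncated at $1$. If $x$ is good, there is $\alpha\le\ve/2$ for which the truncated term has expectation at most $\ve/2$ for all $I=[1,T]$. The same argument then shows that $\E\,d(\pi_t(x),z_t)>\ve$ at fewer than $N(\alpha)$ dates.

For (iii), take $\alpha:=\ve/(4+3C)$ and $N:=N(\alpha)$. Cut the time axis into consecutive intervals $I_j$ of length $N$, and put $n:=\lfloor T/N\rfloor$. Summing \eqref{withz} with $S=I=I_j$ and using \eqref{add}, we get
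$$
\sum_{t=1}^Td(\pi_t(x),z_t)\le N+N\sum_{j=1}^nW_\alpha(I_j,I_j)+\alpha N\Delta_{[1,T]}(x)+\alpha(1+3C)T.
$$
The variables $W_\alpha(I_j,I_j)$ are independent, lie in $[0,1]$, and have means at most $\alpha$. By the strong law of large numbers, the first two terms on the right are almost surely at most $3\alpha T$ for large $T$. This gives \eqref{loss} with $\gamma:=1/(\alpha N)$.

Finally, let $\kappa(\nu)>0$, and choose $h$ for which $G_h$ is multivalued with positive probability. A Castaing representation of $G_h$ contains two Borel selections $g_1,g_2$ with $a:=\int d(g_1,g_2)\,d\nu>0$. In the model \eqref{staticmodel} the programs $g_1(\xi_t)$ and $g_2(\xi_t)$ have zero loss. Their distance has mean $a$ at each date, and its time average tends to $a$ almost surely. This excludes (i), (ii) and (iii).
\end{proof}

The value loss inequality implies smoothness of the value function with respect to the costs, without convexity or interiority. For a sequence $p=(p_t)$ of Lipschitz functions on $K$, let $|p|$ be the supremum of their Lipschitz constants. Changes of prices are the main example.

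\begin{cor}[\bf strict differentiability uniformly in the horizon]\label{smooth}
Let $\kappa(\nu)=0$, and let Assumption~{\rm\ref{link}} hold. For every $\ve>0$ there is $r>0$ such that, almost surely, for all large $T$ and all $p,q$ with $|p|,|q|\le r$,
$$
\frac1T\Big|v_{[1,T]}(\xi+p)-v_{[1,T]}(\xi+q)-\sum_{t=1}^T(p_t-q_t)(z_t)\Big|\le\ve\,|p-q|.
$$
\end{cor}
\begin{proof}
Take $\gamma$ from \eqref{loss} with $\ve/2$ in place of $\ve$, and put $r:=\gamma\ve/4$. Let $0<\eta\le rT$, and let $x$ be optimal within $\eta$ for the shocks $\xi+q$. Its loss at $\xi$ is at most $2rT$, so $\sum_{t\le T}d(\pi_t(x),z_t)\le\ve T$. Using $x$ as a competitor at $\xi+p$ gives
$$
v_{[1,T]}(\xi+p)-v_{[1,T]}(\xi+q)\le\sum_{t=1}^T(p_t-q_t)(z_t)+\ve T|p-q|+\eta.
$$
Let $\eta\downarrow0$, and then exchange $p$ and $q$.
\end{proof}

In the next corollary the dates run over $\mathbb Z$, which does not affect Theorem~\ref{main}. A random program is {\em stationary} if $(x_t,\xi_t)_{t\in\mathbb Z}$ is a stationary process. It may use randomness other than the shocks, such as the phase of a cycle.

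\begin{cor}[\bf the optimal stationary program]
Let $X_t=K$ and $\pi_t(x)=x_t$, let $\Gamma_t=\Gamma$ have closed graph, and let $u_t=u$ be bounded and l.s.c. Suppose that $\kappa(\nu)=0$ and that Assumption~{\rm\ref{link}} holds. Then $\E[u(x_0,x_1)+\xi_1(x_1)]$ has an almost surely unique minimizer among stationary programs. It has the form $z_t=F((\xi_{t+s})_{s\in\mathbb Z})$ for a Borel mapping $F$.
\end{cor}
\begin{proof}
Choose $x^{[1,n]}$ as in \eqref{select}, and define $x^I$ for the other intervals by translation. Both $x^I$ and $x^{I'}$ have loss at most $1+2C$ on $I\cap I'$. As in the proof of Theorem~\ref{turn}(i), for each $\ve>0$ there is $N$ such that $\E\,d(x_t^I,x_t^{I'})\le\ve$ at all but $N$ dates of $I\cap I'$.

Let $\mathcal I_n$ consist of the $n$ intervals of length $n$ containing $0$. The pairs in $\mathcal I_n\times\mathcal I_{n'}$ fall into $n+n'-1$ translation classes. By stationarity, each class contains at most $N$ pairs with $\E\,d(x_0^I,x_0^{I'})>\ve$. Hence
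$$
a_{n,n'}:=\frac1{nn'}\sum_{I\in\mathcal I_n}\sum_{I'\in\mathcal I_{n'}}\E\,d(x_0^I,x_0^{I'})\le\ve+\frac{N(n+n')}{nn'},
$$
and so $a_{n,n'}\to0$ as $n,n'\to\infty$. Choose $I_n\in\mathcal I_n$ such that the average of $\E\,d(x_0^{I_n},x_0^I)$ over $I\in\mathcal I_n$ is at most $a_{n,n}$. Then
$$
\E\,d(x_0^{I_n},x_0^{I_{n'}})\le a_{n,n}+a_{n,n'}+a_{n',n'}.
$$
Thus $x_0^{I_n}$ converges in mean to some $z_0=F(\xi)$, and the average of $\E\,d(x_0^I,z_0)$ over $\mathcal I_n$ tends to zero. Define $z_t$ by translation.

For a fixed interval $I_0$, the average of $\sum_{t\in I_0}\E\,d(x_t^I,z_t)$ over the intervals $I\supset I_0$ of length $n$ also tends to zero. On $I_0$ the sequence $z$ is therefore an almost sure limit of programs $x^I$ with $I\supset I_0$. Closedness and lower semicontinuity show that $z$ is a program whose loss on every interval is at most $1+2C$.

Every stationary program satisfies
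$$
T\,\E[u(x_0,x_1)+\xi_1(x_1)]=\E v_{[1,T]}+\E\Delta_{[1,T]}(x).
$$
Letting $T\to\infty$ shows that $z$ is a minimizer. Any other minimizer $x$ has $\E\Delta_{[1,T]}(x)=\E\Delta_{[1,T]}(z)\le1+2C$. Theorem~\ref{main} with $S=I=[1,T]$ now gives $\E\,d(x_0,z_0)\le(3+4C)\ve$ for every $\ve>0$.
\end{proof}

\section{Stochastic Dynamic Programming}

Theorem~\ref{turn} places no condition on the action spaces, so they may be spaces of random variables, as in \cite{ms}. The first subsection sets up this reduction. The second proves the turnpike theorem for stochastic DP and shows why it takes the form it does.

\subsection{Description of the Stochastic DP Model}

Let $(\Omega,\Sigma,\mu)$ be a probability space with an arbitrary filtration $\{\Sigma_t\}_{t\ge0}$, and let $E_t$ be separable Banach spaces. At date $t\ge1$ we are given a technology $\Phi_t\colon E_{t-1}\times\Omega\rightrightarrows E_t$, a cost function $\varphi_t$, and {\em statistics} $e_{t,1},e_{t,2},\dots$, these functions being defined on $E_{t-1}\times E_t\times\Omega$. The functions and the graph of $\Phi_t$ are measurable for the product of $\Sigma_t$ and the Borel $\sigma$-algebras. We assume $|\varphi_t|\le M_0$ and $|e_{t,i}|\le1$.

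On a second probability space $(\Theta,\mathbb P)$, let $\theta_{t,i}$ be independent random variables with a common nonatomic law on $[-\sigma,\sigma]$, where $\sigma>0$ is arbitrary. The perturbed cost is
$$
c_t:=\varphi_t+\sum_{i\ge1}2^{-i}\theta_{t,i}\,e_{t,i},\qquad|c_t|\le M:=M_0+\sigma.
$$
The shocks $\theta_t=(\theta_{t,i})_i$ are announced $k$ periods ahead, where $1\le k\le\infty$. Thus the information at date $t$ is the product $\F_t$ of $\Sigma_t$ and the $\sigma$-algebra generated by the $\theta_s$ with $s\le t+k$. No foresight of $\omega$ is assumed. Below, $\E$ is expectation under $\mu\otimes\mathbb P$.

A {\em strategy} is an $\{\F_t\}$-adapted process $f$ with $f_t\in\Phi_t(f_{t-1},\omega)$ almost surely. We write $c_t(f)$ for its cost at date $t$. The reachability condition asks only that one strategy can catch up with another in bounded expected time.

\begin{assmp}\label{reach}
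There is $m$ such that, for any strategies $f,g$ and any $s\ge0$, some strategy $h$ satisfies $h_t=f_t$ for $t\le s$ and
$$
\E\Big[\#\big\{t>s\mid(h_{t-1},h_t)\ne(g_{t-1},g_t)\big\}\;\Big|\;\F_s\Big]\le m.
$$
\end{assmp}

For example, let the stocks lie in a box $[\underline y,\overline y]\subset\R^n$, and let $\Phi_t(x,\omega)=[\underline y,F_t(x,\omega)]$ for a production function $F_t$ with values in the box. Suppose that pure accumulation, started at any date from any stock, reaches $\overline y$ within conditional expected time $m$. Then Assumption~\ref{reach} holds: accumulate until $g_t$ becomes feasible, and follow $g$ afterwards. Increasing returns and discontinuities of $F_t$ are allowed.

Fix a discount factor $\beta\in(0,1]$. We call a strategy $f$ {\em optimal} if
$$
\sum_{t\ge1}\beta^t\,\E\big[c_t(h)-c_t(f)\big]\ge0
$$
for every strategy $h$ with $h_0=f_0$ and $\E\,\#\{t\mid h_t\ne f_t\}<\infty$. This includes the minimizers of the discounted cost from any initial state when $\beta<1$, and the overtaking optimal strategies when $\beta=1$.

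For the reduction, let $X_t$ be the space of $\Sigma_t$-measurable mappings from $\Omega$ to $E_t$, and let $\Gamma_t(x)$ consist of the a.e.\ selections of $\Phi_t(x(\cdot),\cdot)$ in $X_t$. With $K$ and $d$ as in Proposition~\ref{price}(iii), put
\begin{equation}\label{reduce}
\begin{gathered}
u_t(x):=\int\varphi_t(x_{t-1},x_t,\omega)\,d\mu,\qquad\pi_t(x):=\Big(\int e_{t,i}(x_{t-1},x_t,\omega)\,d\mu\Big)_{i\ge1},\\
\xi_t(z):=\sum_{i\ge1}2^{-i}\theta_{t,i}z_i.
\end{gathered}
\end{equation}
By Fubini's theorem, a strategy $f$ defines a random program $\theta\mapsto f(\cdot,\theta)$ of this model. Its outcome $\pi_t(f)$ lists the expected statistics given $\theta$.

If the statistics are the normalized coordinates of the stock, the perturbation is a price shock and $\pi_t(f)$ is the expected stock. If the stocks lie in a compact set $Y$ and the statistics are a fixed dense sequence in the unit ball of $\mathcal C(Y)$, then $\pi_t(f)$ encodes the law of $f_t$ given $\theta$, and $d$ metrizes weak convergence. If $\Sigma$ is trivial, the outcomes describe the realized path itself.

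\subsection{The Turnpike Theorem for Stochastic DP}

\begin{thm}[\bf turnpike property of nonconvex nonstationary stochastic DP]\label{stoch}
Suppose that a strategy exists and that Assumption~{\rm\ref{reach}} holds. There are measurable mappings $z_t\colon\Theta\to K$, not depending on $\beta$ or $k$, with the following property. For every $\ve>0$ there is $N$, depending only on $\ve$, $m$, $M$ and the law of $\theta_{1,1}$, such that every optimal strategy $f$ satisfies
$$
\E\,d(\pi_t(f),z_t)\le\ve
$$
at all but at most $N$ dates of any interval whose length $n$ obeys $n\le k$ and $\beta^n\ge1/2$. Consequently:

{\bf(i)} If $k=\infty$ and $\beta=1$, there are at most $N$ exceptional dates in all, and $\E\,d(\pi_t(f),z_t)\to0$.

{\bf(ii)} In general the exceptional dates have upper density at most $N/n$. This bound tends to zero as $k\to\infty$ and $\beta\to1$, uniformly over the models and initial states.
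\end{thm}
\begin{proof}
We first verify Assumption~\ref{link} for the model \eqref{reduce}. Programs $x,y$ of that model are strategies that do not depend on $\theta$. Apply Assumption~\ref{reach} to them. By Fubini's theorem, some section $h(\cdot,\theta)$ is a program that agrees with $x$ up to date $s$ and afterwards differs from $y$ in at most $m$ transitions in $\mu$-expectation. Each such transition changes the cost by at most $2M$, whatever the shocks are. Hence Assumption~\ref{link} holds with $C:=2mM$. By Proposition~\ref{price}(iii), Theorem~\ref{turn} applies and provides $z_t$. In view of its part (i), it suffices to prove
\begin{equation}\label{goal}
\E\Delta_I(f)\le2(1+3C)
\end{equation}
for $I=[s+1,s+n]$ with $n\le k$ and $\beta^n\ge1/2$.

Let $g:=x^I$ be as in \eqref{select}. It takes countably many values $g^j\in\A$, on events $A_j$ that belong to $\F_s$ because $n\le k$. For each $j$, use Assumption~\ref{reach} to switch from $f$ to $g^j$ at date $s$, and follow the resulting strategy on $A_j$. This defines a strategy. Use the assumption again to switch from it back to $f$ at date $s+n$, and call the result $h$. Each switch costs at most $C$ in expectation, and $\E\,\#\{t\mid h_t\ne f_t\}\le n+m$. The optimality of $f$ therefore gives
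\begin{equation}\label{compare}
\E\sum_{j=1}^n\beta^ja_j\le2C,\qquad a_j:=\int\big[c_{s+j}(f)-c_{s+j}(g)\big]\,d\mu.
\end{equation}
By \eqref{add} and \eqref{select}, the loss of $g$ on each initial segment of $I$ is at most $1+C$. Thus the partial sums $P_j:=a_1+\dots+a_j$ satisfy $P_j\ge\Delta_{[s+1,s+j]}(f)-(1+C)$. Summation by parts yields
$$
\sum_{j=1}^n\beta^ja_j=\beta^nP_n+\sum_{j=1}^{n-1}(\beta^j-\beta^{j+1})P_j\ge\beta^n\Delta_I(f)-(1+C).
$$
Together with \eqref{compare}, this proves \eqref{goal}. Assertion (i) follows by letting $n\to\infty$, and (ii) by cutting the time axis into intervals of length $n$.
\end{proof}

The proof also shows that Theorem~\ref{turn}(iii) and Corollary~\ref{smooth} hold for the model \eqref{reduce}. Those statements do not require an optimal strategy to exist.

The next two examples satisfy Assumption~\ref{reach} with $m=1$. The first shows that convergence of distributions cannot be improved to convergence of paths. The second shows that both foresight and patience are needed.

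\begin{exmp}[\bf paths need not merge]
Let $\omega_1,\omega_2,\dots$ be independent symmetric signs generating the filtration. Let the states be $\pm1$, with all transitions feasible, and put $\varphi_t(x,y,\omega):=\mathbf 1\{y\ne\omega_tx\}$. Let the statistics depend on $y$ only, and let $\sigma\le1/2$. The perturbation is then $a_t+b_ty$, where $a_t,b_t$ depend only on $\theta$ and $|b_t|\le1/2$. For each $\theta$, any strategy satisfies $\int\omega_th_{t-1}\,d\mu=0$, and so
$$
\Big|\int h_t\,d\mu\Big|\le2\mu(h_t\ne\omega_th_{t-1}).
$$
Its expected cost at date $t$, given $\theta$, is thus at least $a_t$. Both strategies $\pm\omega_1\cdots\omega_t$ attain this bound, so they are optimal for all $k$ and $\beta$. They have the same law at each date $t\ge1$ and never meet.
\end{exmp}

\begin{exmp}[\bf hysteresis]
Let $\Sigma$ be trivial, let the states be $0$ and $1$ with all transitions feasible, and put $\varphi_t(x,y):=|x-y|$. Let $e_{t,1}(x,y):=y$ be the only nonzero statistic, and let the shocks have mean zero. A change of state at date $s$ costs $\beta^s$. The shocks after date $s+k$ are independent of that decision, so it alters the expected price cost by at most $\frac\sigma2\beta^s\sum_{j=0}^k\beta^j$. If $\sigma\sum_{j=0}^k\beta^j\le2$, both constant strategies are therefore optimal.
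\end{exmp}

\section{Concluding Remarks}

We end with the limits of the results and two questions that they leave open.\vspace*{0.05in}

$\bullet$ Convergence in Theorem~\ref{turn}(ii) need not be almost sure. Take unconstrained $x_t\in\{0,1\}$ with cost $\theta_tx_t$, where $\theta_t$ is uniform on $[-1,1]$. Alter the optimal program at infinitely many dates, chosen so that the corresponding $|\theta_t|$ sum to less than one. Both programs are good, and they differ infinitely often.\vspace*{0.05in}

$\bullet$ Assumption~\ref{link} cannot be dropped. In the same example, forbid every change of state. Both constant programs then have loss $o(T)$ almost surely, so Theorem~\ref{turn}(iii) fails. Here the expected cost of joining two intervals of length $T$ is of order $\sqrt T$. We do not know the critical rate of growth of this cost.\vspace*{0.05in}

$\bullet$ Our bound on $N(\ve)$ is doubly exponential in $(1+C)/(\delta\ve)$, with $\delta$ from Proposition~\ref{static}. One exponential comes from the choice of a scale and the other from the sum over the subsets $H$. It is open whether a polynomial bound holds for price shocks with a bounded density.

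\end{document}
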